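# A Universal Delay Law for Epistemic Uncertainty Peaks in Bayesian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model groks when it generalizes long after fitting its training data. For Bayesian linear regression trained by Gaussian variational inference, Qchohi and Rossi (2026) derived the delay between the peaks of epistemic uncertainty on training and test data, assuming isotropic Gaussian inputs and using two approximations. We prove a delay law for the exact uncertainty, for general input covariance, and for non-Gaussian inputs with only a finite variance. The entire test curve is asymptotically a time translate of the training curve, with one explicit shift shared by uncertainty and accuracy. At aspect ratio $\lambda<1$, this shift lies between $\log\frac1{1-\lambda}$ and $\log\frac1{1-\sqrt\lambda}$ relaxation times. Both bounds are sharp. The upper one is the known formula, and only an isotropic limiting spectrum attains it.

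## 1 Introduction

Grokking is the onset of generalization well after the training data have been fitted (Power et al., 2022). Qchohi and Rossi (2026) observed that, in transformers, this transition is accompanied by a collapse of epistemic uncertainty (EU). To explain it, they studied a Bayesian linear model with $n$ isotropic Gaussian inputs in dimension $d=\lambda n$, likelihood variance $\sigma^2$ and prior variance $\tau^2$. Their main theorem states that the test EU peaks later than the training EU by

$$
\Delta t\simeq\frac{\log\frac{1}{1-\sqrt\lambda}}{\frac{n}{\sigma^2}(1-\sqrt\lambda)^2+\frac1{\tau^2}}. \tag{1}
$$

The derivation assumes that all spectral modes start with the same weight. It also replaces the residuals of all data points by a single Gaussian, which turns an average of entropies into the entropy of an average. Finally, it sends $n$ to infinity before taking late times. This leaves open whether the actual uncertainty obeys (1), and what replaces (1) for other inputs.

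We make three contributions. (1) We prove that the test curves of EU and accuracy are translates of the training curves, uniformly over all times, for general covariance and finite-variance inputs. (2) We prove the delay law for the peaks of the exact EU. The Gaussian approximation can give the wrong peak height, but the delay survives. (3) We determine the sharp range of the delay over all covariances, and show that it can be estimated from the training inputs without labels.

**Related Works.** The threshold model and the form of (1) originate in the non-rigorous analysis of isotropic gradient flow by Levi et al. (2024). Rigorous grokking times are available for overparameterized linear models with weight decay (Xu et al., 2026; Kim, 2026) and for a bilinear model (Gning and Dohmatob, 2026). Those results concern other mechanisms and do not treat uncertainty. Our main tool builds on the Wasserstein bound for Gaussian projections of Montanari and Zhou (2022). Appendix A gives further comparisons and the sources of the techniques we use.

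## 2 Preliminaries

**The variational flow.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, with labels $y_i=x_i^\top w_\star+\zeta_i$. The likelihood is $\mathcal N(Xw,\sigma^2I)$ and the prior is $\mathcal N(0,\tau^2I)$. Put

$$
S=\frac{X^\top X}{n},\qquad \gamma=\frac{\sigma^2}{n\tau^2},\qquad A=\frac n{\sigma^2}(S+\gamma I),\qquad E_t=e^{-At}.
$$

The posterior has covariance $\Sigma_\infty=A^{-1}$ and mean $\mu_\infty=\sigma^{-2}A^{-1}X^\top y_{1:n}$. The Bures–Wasserstein flow $q_t=\mathcal N(\mu_t,\Sigma_t)$ is given by (Lambert et al., 2022; Qchohi and Rossi, 2026)

$$
\mu_t=\mu_\infty+E_t(\mu_0-\mu_\infty),\qquad \Sigma_t=E_t\Sigma_0E_t+(I-E_t^2)\Sigma_\infty. \tag{2}
$$

**Threshold uncertainty.** For a tolerance $\epsilon>0$, the success probability at $(x,y)$ is

$$
p_t(x,y)=\mathbb P_{w\sim q_t}\big((y-x^\top w)^2\le\epsilon\big).
$$

Success is determined by $w$, so its mutual information with $w$ is the binary entropy $h_2(p_t(x,y))$. Write $\langle\cdot\rangle_{\rm emp}$ for the training average and $\langle\cdot\rangle_{\rm gen}$ for the expectation over a fresh example. For a continuous $F:[0,1]\to\mathbb R$ and $\alpha\in\{\mathrm{emp},\mathrm{gen}\}$, define

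$$
\mathcal O^F_\alpha(t)=\langle F(p_t(x,y))\rangle_\alpha.
$$

The choice $F(p)=p$ gives the accuracy $\mathcal A_\alpha$, and $F=h_2$ gives the *exact* uncertainty $\mathrm{EU}_\alpha$. The approximation behind (1) works instead with the *pooled* uncertainty $h_2(\mathcal A_\alpha)$. We treat both.

**Notation.** The eigenvalues of $S$ are $\nu_1\le\dots\le\nu_d$. We write $|v|$ for the Euclidean norm, $\|v\|_M^2=v^\top Mv$, and $\Phi,\phi$ for the standard normal distribution function and density. Limits are taken as $n\to\infty$, in probability for random quantities. "W.h.p." means with probability tending to one.

## 3 Why the Test Curves Are Delayed Copies of the Training Curves

**Problem setting.** Fix $\lambda\in(0,1)$ and a probability measure $H$ with $c_-=\min\operatorname{supp}H>0$. Define

$$
\psi(\theta)=\theta\Big(1-\lambda\int\frac{c}{c-\theta}\,dH(c)\Big),\qquad\text{so that}\qquad \psi'(\theta)=1-\lambda\int\frac{c^2}{(c-\theta)^2}\,dH(c).
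$$

At $\theta=c_-$, define $\psi$ by its left limit, which may be $-\infty$. The function $\psi$ is strictly concave on $[0,c_-]$ and $\psi'(0)>0$, so it has a unique maximizer $\theta_\star\in(0,c_-]$. Set

$$
\nu_-=\psi(\theta_\star),\qquad \chi=\frac{\nu_-}{\theta_\star}\in(0,1),\qquad a_-=\frac{n}{\sigma^2}\nu_-+\frac1{\tau^2}. \tag{3}
$$

We will see that $\nu_-$ is the lower spectral edge of $S$. Thus $1/a_-$ is the relaxation time of the flow.

**Assumption 3.1 (Inputs).** We have $d/n\to\lambda$. Inputs are independent copies of $x=C^{1/2}z$, where the entries of $z$ are i.i.d. from a fixed law with mean zero and variance one. The matrix $C\succ0$ is deterministic, its spectral distribution converges weakly to $H$, and $\liminf\lambda_{\min}(C)\ge\theta_\star$.

The last condition holds whenever $\lambda_{\min}(C)\to c_-$. The largest eigenvalue of $C$ may diverge, and $H$ needs no regularity at its edge.

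**Assumption 3.2 (Initialization and tolerance).** The teacher $w_\star\sim\mathcal N(0,\tau^2I)$, the initial mean $\mu_0\sim\mathcal N(0,\Gamma_0)$, the inputs and the i.i.d. label noises are independent. We allow $\Gamma_0=0$, and $\Sigma_0$ is deterministic. Write $\Gamma=\Gamma_0+\tau^2I$ and $\sigma_\zeta^2=\mathbb E\zeta^2$. For a scale $\varsigma>0$ and a constant $K$,

$$
\Sigma_0\succeq\varsigma^2I,\qquad \Sigma_0+\Gamma\preceq K\varsigma^2I,\qquad \gamma=O(1),\qquad \sigma^2+\sigma_\zeta^2=o(\epsilon),\qquad \epsilon=o(\varsigma^2d).
$$

All parameters except $K$ may depend on $n$.

The last two conditions place the tolerance far above the stationary risk and far below the initial risk. They make precise the late-time regime of (1), in which the stationary risk is neglected. The initialization may be the prior itself, or a much wider distribution, in which case $\gamma$ can be of order one.

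**Residuals along the slow modes.** At late times the parameter error lies near the bottom of the spectrum of $S$. Its direction depends on the training inputs, so the central limit theorem does not directly describe the training residuals. The following inequality controls all directions at once.

**Proposition 3.1 (Dilation inequality).** *Under Assumption 3.1, for every bounded 1-Lipschitz $\varphi$, uniformly over $\|v\|_C\le1$,*

$$
\Big(\langle\varphi(x^\top v)\rangle_{\rm emp}-\langle\varphi(\chi\,x^\top v)\rangle_{\rm gen}\Big)^2\le(1-\chi)\,v^\top(S-\nu_-I)v+o_P(1). \tag{4}
$$

Along any slow direction the right side vanishes. The training residuals are then distributed like the test residuals multiplied by $\chi$. The flow needs time $\log(1/\chi)/a_-$ to contract a slow direction by this factor, which produces the delay.

**Exact uncertainty and delayed peaks.** To locate the peaks we also need the shape of the curves. Let $g_0\sim\mathcal N(0,1)$ and define

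$$
\Psi_\rho(r)=\mathbb E\,h_2\big(\Phi(r-\rho g_0)-\Phi(-r-\rho g_0)\big),\qquad r>0,\ \rho\ge0.
$$

Here $\rho$ measures the error of the variational mean relative to the variational spread.

**Lemma 3.1 (The exact profile has one peak).** *For each $\rho\ge0$, the function $\Psi_\rho$ has exactly one critical point $r_\rho$, which is its global maximizer. If $\rho>0$, then $\Psi_\rho(r_\rho)<\log2$.*

**Theorem 3.1 (Universal delay law).** *Under Assumptions 3.1 and 3.2, let*

$$
\boxed{\ \Delta=\frac{\log(1/\chi)}{a_-}=\frac{\log(\theta_\star/\nu_-)}{\frac n{\sigma^2}\nu_-+\frac1{\tau^2}}\ } \tag{5}
$$

*(i) Entire curves. For every continuous $F$, and in particular for the exact EU,*

$$
\sup_{t\ge0}\big|\mathcal O^F_{\rm gen}(t+\Delta)-\mathcal O^F_{\rm emp}(t)\big|\to0.
$$

*(ii) Grokking times and pooled peaks. Fix $p_0\in(0,1)$. Both accuracies take the value $p_0$ w.h.p., and any times with $\mathcal A_\alpha(t_\alpha)=p_0$ satisfy $(t_{\rm gen}-t_{\rm emp})/\Delta\to1$. For $p_0=1/2$ these are the peaks of the pooled uncertainty.*

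*(iii) Exact peaks. Suppose also that $\log(\varsigma^2d/\epsilon)=O(\log n)$. Both curves $\mathrm{EU}_\alpha$ attain their maxima w.h.p., and any maximizers satisfy*

$$
\frac{t_{\rm peak,gen}-t_{\rm peak,emp}}{\Delta}\to1.
$$

*If moreover $\Gamma=\rho^2\Sigma_0$ for a fixed $\rho$, both peak heights converge to $\Psi_\rho(r_\rho)$.*

**Remark 3.1.** For $C=I$ we have $\theta_\star=\chi=1-\sqrt\lambda$, and (5) becomes (1). For the power-law spectrum $c_j=d/j$ we have $\psi(\theta)=\theta+\lambda\log(1-\theta)$, so $\theta_\star=1-\lambda$ and $\nu_-=1-\lambda+\lambda\log\lambda$.

**Remark 3.2.** Starting from the prior gives $\rho=1$. In (iii) the exact peak height then stays below the pooled height $\log2$, so pooling is not asymptotically exact. Also, (i) and (ii) allow $\epsilon/(\varsigma^2d)$ to vanish arbitrarily fast. They therefore cover times at which only the lowest eigenvalue contributes and the risk is no longer a Marchenko–Pastur average.

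**Corollary 3.1 (Sharp range and label-free estimation).** *For every $H$,*

$$
\log\frac1{1-\lambda}<a_-\Delta\le\log\frac1{1-\sqrt\lambda}. \tag{6}
$$

*Equality holds exactly when $H$ is a point mass, and the lower bound is the infimum over $H$. Under Assumption 3.1, $\nu_1\to\nu_-$, and*

$$
\widehat\chi_\eta=1-\frac1n\sum_{j=1}^d\frac{\nu_j}{\nu_j-\nu_1+\eta}
$$

*converges to $\chi$ as $n\to\infty$ and then $\eta\downarrow0$.*

**Takeaway.** Accuracy and uncertainty share one delay because the whole late-time residual distribution on the training set is a rescaled copy of that on the test set. The limiting covariance spectrum sets the scale factor, and the law of the entries of $z$ has no effect on it.

## 4 Concluding Remarks

We proved a delay law for the exact threshold uncertainty that contains (1) as its extremal case. The result is asymptotic, comes without a rate, and requires $\lambda<1$ and a well-conditioned initial covariance. For superpolynomially small tolerances, part (i) shows that a training peak shifted by $\Delta$ asymptotically maximizes the test EU. We have not proved that the exact peak is unique in that range. Our analysis is confined to the linear model and makes no claim about transformers.

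## Appendix A: Extended Related Works

**Learning curves and spectra.** Ali et al. (2019) and Bodin and Macris (2022) compute limiting gradient-flow risks at fixed times for general covariance. The description of the edge through $\psi$ is classical (Silverstein and Choi, 1995). Tikhomirov (2015) proved convergence of the smallest eigenvalue under finite variance when $C=I$. The ratio $\chi^{-2}$ of test to training second moments is the edge value of the overlap formula of Ledoit and Péché (2011), refined to individual eigenvectors by Lin and Pan (2024) and Ding et al. (2024). The statistic $\widehat\chi_\eta$ is the generalized cross-validation factor at a negative ridge parameter (Patil et al., 2021).

**Proof techniques.** Montanari and Zhou (2022) found the sharp Wasserstein radius of one-dimensional projections of Gaussian data. Bartl and Mendelson (2026) give bounds in terms of Gaussian width, up to constants. Proposition C.1 is a dual bound of this type with the sharp constant, under finite variance. Its proof combines Gordon's comparison, the separation of large coordinates used by Oymak and Tropp (2018), and a polynomial approximation of the free energy as in Montanari and Saeed (2022). Lemma C.2 uses the distinction between compressible and incompressible vectors of Rudelson and Vershynin (2008).

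**What is new here.** Second moments do not determine the EU, which depends on the joint law of the residuals of several posterior samples. Inequality (4) identifies the residual law for every combination of slow modes simultaneously. This gives the joint law and removes the restriction to fixed times.

## Appendix B: Description of the Tools Used

Besides McDiarmid's inequality and the Gaussian Poincaré inequality, we use three published results.

**Gaussian comparison** (Gordon, 1988). Let the matrix $G$, the vectors $g,g'$ and the scalar $g_0$ have independent standard normal entries. For finitely many vectors $u_k$ and continuous functions $c_k$,

$$
\mathbb E\min_k\max_{|y|\le1}\{y^\top Gu_k+g_0|u_k||y|+c_k(y)\}\ge\mathbb E\min_k\max_{|y|\le1}\{|u_k|\,y^\top g'+|y|\,g^\top u_k+c_k(y)\}. \tag{7}
$$

**Symmetrization and contraction** (Ledoux and Talagrand, 1991). If $Y_i\in\mathbb R^k$ are i.i.d. with $\mathbb E|Y_1|^2=k$ and $f$ is 1-Lipschitz, then

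$$
\mathbb E\sup_{|u|\le1}\Big\{\frac1n\sum_{i=1}^nf(Y_i^\top u)-\mathbb Ef(Y_1^\top u)\Big\}\le2\sqrt{k/n}. \tag{8}
$$

**Limiting spectrum** (Silverstein, 1995). Under Assumption 3.1, the spectral distribution of $S$ converges weakly to a deterministic probability measure $Q$. For $\operatorname{Im}\nu>0$,

$$
\psi(\vartheta(\nu))=\nu,\qquad\text{where}\qquad -\frac1{\vartheta(\nu)}=-\frac{1-\lambda}{\nu}+\lambda\int\frac{dQ(\nu')}{\nu'-\nu}. \tag{9}
$$

We also record three standard consequences of finite variance.

**Lemma B.1 (Replacement and truncation).** *Let $z$ be as in Assumption 3.1.*

*(a) Fix a bounded Lipschitz $f:\mathbb R^k\to\mathbb R$ and $\eta>0$. There is $\delta>0$, independent of $d$, with the following property. Let $u^1,\dots,u^k$ lie in the unit ball and have all coordinates outside a set $J$ of modulus at most $\delta$. Replacing the entries of $z$ outside $J$ by independent standard Gaussians changes $\mathbb Ef(z^\top u^1,\dots,z^\top u^k)$ by at most $\eta$.*

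*(b) The variables $(z^\top u)^2$, over all $d$ and $|u|\le1$, are uniformly integrable.*

*(c) If $B\succeq0$, $\operatorname{Tr}B=O(1)$ and $\|B\|_{\rm op}\to0$, then $z^\top Bz-\operatorname{Tr}B\to0$.*

*Proof.* (a) By mollification, assume that $f$ has bounded second and third derivatives. Put $b_j=(u^1_j,\dots,u^k_j)$. Replace one entry at a time and expand to second order. The total error is at most a constant times

$$
\sum_{j\notin J}|b_j|^2\,\mathbb E\big[z_1^2\min(1,|b_j||z_1|)+g_0^2\min(1,|b_j||g_0|)\big].
$$

This tends to zero with $\delta$, because $|b_j|\le\sqrt k\,\delta$ and $\sum_j|b_j|^2\le k$.

For (b) and (c), write $z=z'+z''$, where each part has centered i.i.d. entries, those of $z'$ are bounded, and those of $z''$ have variance at most $\eta\le1$. Then $\mathbb E(z'^\top u)^4\le3\mathbb E(z_1')^4$ and $\mathbb E(z''^\top u)^2\le\eta$. Also, $\operatorname{Var}(z'^\top Bz')=O(\operatorname{Tr}B^2)\to0$ and $\mathbb E|z^\top Bz-z'^\top Bz'|\le3\sqrt\eta\operatorname{Tr}B$. Both claims follow since $\eta$ is arbitrary. ∎

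## Appendix C: The Delay Law under Variational Inference

### C.1 A uniform transport bound

Write $P_uf=\mathbb Ef(z^\top u)$ and $\widehat P_uf=\frac1n\sum_if(z_i^\top u)$. For $L>0$ and a set $\mathcal K\subset\mathbb R^d$, define

$$
f^L(a)=\inf_b\{f(b)+L(a-b)^2\},\qquad \mathsf w(\mathcal K)=\mathbb E\sup_{u\in\mathcal K}g^\top u.
$$

**Proposition C.1 (Transport bound under finite variance).** *Let $d\le n$. Let $\mathcal K=\mathcal K_n$ be deterministic subsets of the unit ball containing $0$, with $\limsup\mathsf w(\mathcal K)/\sqrt n\le\omega$. If $f(b)-b^2$ is bounded and Lipschitz, then*

$$
\sup_{u\in\mathcal K}\{P_uf^L-\widehat P_uf\}\le L\omega^2+o_P(1).
$$

*Proof.* *Step 1: truncation.* We have $(f\wedge R)^L=f^L\wedge R$ and $f^L\le f$. By Lemma B.1(b), $P_u(f^L-R)_+\to0$ uniformly as $R\to\infty$. It therefore suffices to treat bounded Lipschitz $f$. After dividing $f$ and $L$ by a constant, we may take $f$, and hence $f^L$, to be 1-Lipschitz.

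Put $D(u)=P_uf^L-\widehat P_uf$. Changing one row $z_i$ changes any supremum of $D$ by at most $2\|f\|_\infty/n$. By McDiarmid's inequality, it remains to show $\limsup\mathbb E\sup_{\mathcal K}D\le L\omega^2$.

*Step 2: discretization.* Fix $\eta\in(0,1)$ and an $\eta$-net $N\subset\mathcal K$ with $|N|\le(3/\eta)^n$. By (8) applied to the absolute value, the Lipschitz constant of $D$ has mean at most $4$. Passing to $N$ thus costs at most $4\eta$ in expectation.

For $\delta>0$ chosen below, let $J(u)=\{j:|u_j|>\delta\}$ and $N_J=\{u\in N:J(u)=J\}$. Since $|J(u)|\le\delta^{-2}$, there are at most $(d+1)^{1/\delta^2}$ nonempty classes. McDiarmid's inequality and a union bound give

$$
\mathbb E\sup_{\mathcal K}D\le\max_J\mathbb E\max_{N_J}D+4\eta+o(1).
$$

All estimates below are uniform in $J$.

*Step 3: replacement.* Obtain $\tilde z_i$ from $z_i$ by replacing its entries outside $J$ by independent standard Gaussians. Put $\widetilde D(u)=P_uf^L-\frac1n\sum_if(\tilde z_i^\top u)$. With $\beta=\eta^{-1}\log(3/\eta)\ge1$, the soft maximum

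$$
\frac1{\beta n}\log\sum_{u\in N_J}e^{\beta nD(u)}
$$

exceeds $\max_{N_J}D$ by a number in $[0,\eta]$, and likewise for $\widetilde D$.

Replace the rows one at a time. The $i$th replacement changes the expected soft maximum by

$$
\frac1{\beta n}\,\mathbb E\Big[\log\sum_u\pi(u)e^{-\beta f(\tilde z_i^\top u)}-\log\sum_u\pi(u)e^{-\beta f(z_i^\top u)}\Big],
$$

where $\pi$ is a probability vector on $N_J$ determined by the other rows. Both sums lie in $[e^{-\beta\|f\|_\infty},e^{\beta\|f\|_\infty}]$. On this interval, approximate the logarithm within $\eta$ by a polynomial.

The $k$th power of the second sum is a $\pi^{\otimes k}$-average of $\prod_{l\le k}e^{-\beta f(z_i^\top u^l)}$, and similarly for the first. By Lemma B.1(a), for $\delta$ small enough and independent of $n$, the two polynomial expectations differ by at most $\eta$. Each replacement therefore costs at most $3\eta/(\beta n)$, and

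$$
\mathbb E\max_{N_J}D\le\mathbb E\max_{N_J}\widetilde D+4\eta.
$$

We also take $\delta$ small enough that $|P_uf^L-\mathbb Ef^L(\tilde z_1^\top u)|\le\eta$ on $N_J$.

*Step 4: Gaussian comparison.* Condition on the entries indexed by $J$, and let $G$ be the remaining Gaussian block. Write $u'=u_{J^c}$ and

$$
T_u(b)=\frac1n\sum_if(z_{i,J}^\top u_J+b_i)-P_uf^L,\qquad b\in\mathbb R^n.
$$

This function is $n^{-1/2}$-Lipschitz, so

$$
-\max_{N_J}\widetilde D=\min_uT_u(Gu')=\inf_{u,b}\max_{|y|\le1}\big\{T_u(b)+n^{-1/2}y^\top(Gu'-b)\big\}.
$$

Apply (7) to increasing finite subsets of $N_J\times\mathbb Q^n$ and use monotone convergence. The term containing $g_0$ costs at most $n^{-1/2}$. Hence

$$
-\mathbb E\max_{N_J}\widetilde D\ge\mathbb E\inf_{u,b}\Big\{T_u(b)+n^{-1/2}\big(\big||u'|g'-b\big|+g^\top u'\big)_+\Big\}-n^{-1/2}.
$$

Let $W=\max_{u\in N_J}(-g^\top u')_+$. Jensen's inequality gives $\mathbb EW\le\mathsf w(\mathcal K)$, and the Poincaré inequality gives $\operatorname{Var}W\le1$.

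The positive part in the last display is at least the distance from $b$ to the ball of radius $W$ about $|u'|g'$. By the Lipschitz property, the expression in braces is at least the minimum of $T_u$ on that ball. Since $f(a+b)\ge f^L(a)-Lb^2$ for all real $a,b$, this minimum is at least

$$
\frac1n\sum_if^L(z_{i,J}^\top u_J+|u'|g_i')-P_uf^L-\frac{LW^2}n.
$$

Now remove the conditioning and apply (8) to $-f^L$, with $Y_i=(z_{i,J},g_i')$ and parameter $(u_J,|u'|)$. We obtain

$$
\mathbb E\max_{N_J}\widetilde D\le2\sqrt{\frac{\delta^{-2}+1}n}+\eta+L\,\frac{\mathsf w(\mathcal K)^2+1}n+n^{-1/2}.
$$

Altogether, $\limsup\mathbb E\sup_{\mathcal K}D\le L\omega^2+9\eta$. Let $\eta\downarrow0$. ∎

*Proof of Proposition 3.1.* Fix $\theta\in(0,\theta_\star)$. Put $\chi_\theta=\psi(\theta)/\theta\in(0,1)$ and $M=I-\theta C^{-1}$. By Assumption 3.1, $0\prec M\preceq I$ for large $n$, and $\frac1n\operatorname{Tr}M^{-1}\to1-\chi_\theta$. By Cauchy–Schwarz, the set $\{|u|\le1:\|u\|_M^2\le r\}$ has width at most $\sqrt{r\operatorname{Tr}M^{-1}}$.

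Apply Proposition C.1 with $L=\chi_\theta/(1-\chi_\theta)$, for $r$ in an arbitrarily fine finite grid of $[0,1]$. Uniformly over $|u|\le1$,

$$
\widehat P_uf\ge P_uf^L-\chi_\theta\|u\|_M^2-o_P(1). \tag{10}
$$

Take $f(b)=b^2+\eta\varphi(b)$ with $\eta\in\mathbb R$. The identity

$$
b^2+L(a-b)^2=\chi_\theta a^2+\frac{(b-\chi_\theta a)^2}{1-\chi_\theta}
$$

and the Lipschitz property of $\varphi$ give

$$
f^L(a)\ge\chi_\theta a^2+\eta\varphi(\chi_\theta a)-\tfrac14(1-\chi_\theta)\eta^2.
$$

Set $u=C^{1/2}v$, so that $|u|^2-\|u\|_M^2=\theta|v|^2$. With $D_v=\langle\varphi(\chi_\theta x^\top v)\rangle_{\rm gen}-\langle\varphi(x^\top v)\rangle_{\rm emp}$, inequality (10) becomes

$$
\eta D_v-\tfrac14(1-\chi_\theta)\eta^2\le v^\top(S-\psi(\theta)I)v+o_P(1).
$$

The maximum of the left side over $\eta$ is $D_v^2/(1-\chi_\theta)$. The maximizing $\eta$ lies in a fixed compact interval, since $|D_v|\le2\|\varphi\|_\infty$. A finite grid in $\eta$ therefore gives (4) with $\chi_\theta,\psi(\theta)$ in place of $\chi,\nu_-$.

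Finally, let $\theta\uparrow\theta_\star$. This limit is uniform in $v$, because $|v|^2\le1/\lambda_{\min}(C)$ and $D_v$ changes by at most $|\chi_\theta-\chi|$. ∎

### C.2 The lower spectral edge

**Lemma C.1 (Edge estimates).** *Let $K_1=2(1-\sqrt\lambda)^{-2}$. For every $\delta>0$ there is $b_\delta>0$ such that, w.h.p.,*

$$
C\preceq K_1S,\qquad \nu_1\ge\nu_--\delta,\qquad \#\{j:\nu_j\le\nu_-+\delta\}\ge b_\delta d.
$$

*Proof.* Taking $\varphi=0$ in (4) gives $S\succeq\nu_-I-o_P(1)C$. The same statement for the isotropic vectors $z_i$ reads $C^{-1/2}SC^{-1/2}\succeq((1-\sqrt\lambda)^2-o_P(1))I$. This proves the first claim, and substituting it in the previous inequality proves the second.

Let $\nu_0=\min\operatorname{supp}Q$, so that $\nu_0\ge\nu_-$. We claim that

$$
0<\vartheta(\nu)<c_-\quad\text{and}\quad\psi(\vartheta(\nu))=\nu\qquad\text{for }0<\nu<\nu_0. \tag{11}
$$

By (9), $-1/\vartheta$ increases from $-\infty$ on this interval, with positive derivative. If the first part of (11) failed, there would be $\nu\in(0,\nu_0)$ with $\vartheta(\nu)=c_-$ and $\vartheta'(\nu)>0$. The local inverse of $\vartheta$ would then continue $\psi$ analytically from the upper half-plane across $c_-$, with real values on the real axis. The same would hold for

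$$
\int\frac{dH(c)}{c-\theta}=\frac{(1-\lambda)\theta-\psi(\theta)}{\lambda\theta^2}.
$$

Stieltjes inversion would give $c_-\notin\operatorname{supp}H$, a contradiction. The second part of (11) now follows from (9) by continuity.

By (11), $\nu_0\le\max\psi=\nu_-$. Hence $Q([0,\nu_-+\delta))>0$, which proves the third claim. ∎

*Proof of Corollary 3.1.* We have $1-\chi=\lambda\int\frac c{c-\theta_\star}dH>\lambda$. Since $\psi'\ge0$ on $[0,\theta_\star)$, monotone convergence gives $\lambda\int\frac{c^2}{(c-\theta_\star)^2}dH\le1$. Cauchy–Schwarz then yields $1-\chi\le\sqrt\lambda$. Equality forces $H$ to be a point mass, and direct calculation shows that point masses attain it. This proves (6).

For $H=\eta\delta_1+(1-\eta)\delta_{1/\eta}$, the same second-moment bound shows that the first atom contributes at most $\sqrt{\lambda\eta}$ to $1-\chi$. The second contributes $\lambda(1-\eta)/(1-\eta\theta_\star)\le\lambda$. Thus $\chi\to1-\lambda$ as $\eta\downarrow0$.

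Lemma C.1 gives $\nu_1\to\nu_-$. By (9), $\widehat\chi_\eta\to\nu/\vartheta(\nu)$ at $\nu=\nu_--\eta$ for small $\eta>0$. As $\eta\downarrow0$, (11) gives $\psi(\vartheta(\nu))\to\max\psi$, and hence $\vartheta(\nu)\to\theta_\star$. ∎

The entries of $z$ may have atoms. The next lemma shows that residuals along slow directions still cannot concentrate at zero.

**Lemma C.2 (Small-ball bound).** *Fix $\beta\in(0,1/3)$ and $\eta>0$. W.h.p., every $v\ne0$ with $\|v\|_S^2\le(1-3\beta)\|v\|_C^2$ satisfies, for a fresh input $x$,*

$$
\mathbb P_x\big(|x^\top v|\le\eta\|v\|_C\big)\le3\eta/\beta.
$$

*Proof.* Choose a Lipschitz function between the indicators of $[-\eta,\eta]$ and $[-2\eta,2\eta]$. Let $\delta$ be given by Lemma B.1(a) for this function and accuracy $\eta/\beta$. With $J(u)$ as before, put $\mathcal K=\{|u|\le1:|u_{J(u)^c}|\le\beta\}$. Since $\|u_{J(u)}\|_1\le1/\delta$,

$$
\mathsf w(\mathcal K)\le\beta\sqrt d+\delta^{-1}\sqrt{2\log(2d)}.
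$$

Apply Proposition C.1 with $f(b)=b^2$ and $L=1/\beta$. Every unit vector in $\mathcal K$ satisfies

$$
\widehat P_uf\ge\frac1{1+\beta}-\beta-o_P(1)\ge1-2\beta-o_P(1).
$$

So w.h.p. $u=C^{1/2}v/\|v\|_C$ lies outside $\mathcal K$ for every $v$ in the statement. After Gaussian replacement outside $J(u)$, the variable $z^\top u$ has an independent Gaussian summand of variance at least $\beta^2$. It therefore falls in $[-2\eta,2\eta]$ with probability at most $2\eta/\beta$. Adding the replacement error completes the proof. ∎

### C.3 The flow near the transition

From now on both assumptions hold. Define $t_\star$ by $\varsigma^2\operatorname{Tr}E_{t_\star}^2=\epsilon$. This time exists for large $n$ and depends only on $X$. Let $w_0\sim q_0$, and write $\mathbb P_0,\mathbb E_0$ for probability and expectation over variational samples alone. Put

$$
s_\star=\frac{nt_\star}{\sigma^2},\qquad \Pi=\frac{E_{t_\star}^2}{\operatorname{Tr}E_{t_\star}^2},\qquad \xi=\frac{E_{t_\star}(w_0-w_\star)}{\sqrt\epsilon}.
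$$

Given $X$ alone, $\xi$ is a centered Gaussian vector with covariance between $\Pi$ and $K\Pi$.

**Lemma C.3 (Concentration on slow modes).** *We have $s_\star\to\infty$, and $s_\star\le\nu_-^{-1}\log(\varsigma^2d/\epsilon)$ w.h.p. If $\Lambda\ge0$ is continuous, grows at most exponentially and vanishes at $\nu_-$, then $\operatorname{Tr}(\Lambda(S)\Pi)\to0$. Consequently,*

$$
\mathbb E_0\,\xi^\top\Lambda(S)\xi=o_P(1),\qquad \|\xi\|_C=O_P(1),\qquad 1/|\xi|=O_P(1).
$$

*Proof.* By Lemma C.1, w.h.p.,

$$
b_1e^{-2s_\star(\nu_-+1+\gamma)}\le\frac{\epsilon}{\varsigma^2d}\le e^{-s_\star\nu_-}.
$$

This gives both claims about $s_\star$. The eigenvalue $\pi_j$ of $\Pi$ associated with $\nu_j$ satisfies, w.h.p.,

$$
\pi_j\le(b_\delta d)^{-1}e^{-2s_\star(\nu_j-\nu_--\delta)}. \tag{12}
$$

Splitting the spectrum at $\nu_-+2\delta$ gives

$$
\operatorname{Tr}(\Lambda(S)\Pi)\le\sup_{|\nu-\nu_-|\le2\delta}\Lambda(\nu)+b_\delta^{-1}\sup_{\nu\ge\nu_-+2\delta}\Lambda(\nu)e^{-2s_\star(\nu-\nu_--\delta)}.
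$$

The second term tends to zero, and the first is small for small $\delta$.

In particular, $\operatorname{Tr}(S\Pi)\to\nu_-$. The first two consequences follow from Markov's inequality given $X$ and from $C\preceq K_1S$. The third follows from

$$
\mathbb P(|\xi|^2\le\eta\mid X)\le e\,\mathbb E[e^{-|\xi|^2/\eta}\mid X]\le e\det(I+2\Pi/\eta)^{-1/2}\le e(1+2/\eta)^{-1/2}.\qquad∎
$$

Under $\mathbb P_0$, the variable $x^\top\xi$ is Gaussian with mean and variance

$$
m(x)=\epsilon^{-1/2}x^\top E_{t_\star}(\mu_0-w_\star),\qquad V(x)=\epsilon^{-1}x^\top E_{t_\star}\Sigma_0E_{t_\star}x.
$$

For training and test inputs alike, Assumption 3.2 gives

$$
x^\top\Pi x\le V(x)\le Kx^\top\Pi x,\qquad \mathbb E[m(x)^2\mid X,x]\le\mathbb E[(x^\top\xi)^2\mid X,x]\le KV(x). \tag{13}
$$

Define the profiles

$$
p(x,r)=\mathbb P_0(|x^\top\xi|\le r),\qquad U^F_\alpha(r)=\langle F(p(x,r))\rangle_\alpha.
$$

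**Lemma C.4 (Comparison of profiles).** *For both values of $\alpha$:*

*(a) $\langle\sup_{r>0}r\,\partial_rp(x,r)\rangle_\alpha=O_P(1)$.*

*(b) For a fresh input or a uniformly chosen training input $x$, the variables $m(x)$, $V(x)$ and $1/V(x)$ are $O_P(1)$.*

*(c) For every continuous $F$, $\sup_{r>0}|U^F_{\rm emp}(\chi r)-U^F_{\rm gen}(r)|\to0$.*

*Proof.* *Part (a).* The derivative vanishes if $x=0$. Otherwise,

$$
r\,\partial_rp=\frac r{\sqrt V}\Big[\phi\Big(\frac{r-m}{\sqrt V}\Big)+\phi\Big(\frac{r+m}{\sqrt V}\Big)\Big]\le1+\frac{|m|}{\sqrt V}, \tag{14}
$$

because $\phi(a)\le1/2$ and $|a|\phi(a)\le1/2$. By (13), the right side has mean at most $1+\sqrt K$.

*Part (c) for fixed $r$ and $F(p)=p^k$.* Choose a smooth $\varphi$ between the indicators of $[-r,r]$ and $[-re^\eta,re^\eta]$. By (a), replacing $p(x,r)$ by $\mathbb E_0\varphi(x^\top\xi)$, and $p(x,\chi r)$ by $\mathbb E_0\varphi(x^\top\xi/\chi)$, changes the two profiles by at most $\eta\,O_P(1)$.

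Write $\varphi(a)=\int\widehat\varphi(\omega)e^{i\omega a}d\omega$ with $\widehat\varphi$ integrable. Let $\xi^1,\dots,\xi^k$ be independent copies of $\xi$ under $\mathbb P_0$, and put $v=\chi^{-1}\sum_l\omega_l\xi^l$. The difference of the smoothed profiles equals

$$
\mathbb E_0\int\prod_{l=1}^k\widehat\varphi(\omega_l)\,\Big[\langle e^{ix^\top v}\rangle_{\rm emp}-\langle e^{i\chi x^\top v}\rangle_{\rm gen}\Big]\,d\omega.
$$

For fixed $\omega$, Lemma C.3 gives $\|v\|_C=O_P(1)$ and $v^\top|S-\nu_-I|v=o_P(1)$. On the event $\|v\|_C\le R$, apply (4) to $v/R$ with the test functions $R^{-1}\cos(R\,\cdot)$ and $R^{-1}\sin(R\,\cdot)$. Since $R$ is arbitrary, the bracket tends to zero in probability. It is bounded by $2$, so the integral tends to zero in $L^1$. Let $\eta\downarrow0$.

*Part (b).* The bounds on $m$ and $V$ follow from (13) and $\langle x^\top\Pi x\rangle_\alpha\le K_1\operatorname{Tr}(S\Pi)$, which holds w.h.p. By (13), it remains to show $1/|x^\top\xi|=O_P(1)$. Lemma C.3 and $\liminf\lambda_{\min}(C)\ge\theta_\star$ give

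$$
\|\xi\|_S^2=(\nu_-+o_P(1))|\xi|^2\le(\chi+o_P(1))\|\xi\|_C^2,\qquad 1/\|\xi\|_C=O_P(1).
$$

Lemma C.2 with $\beta=(1-\chi)/4$ proves the claim for a fresh input. The case $k=1$ above transfers it to a training input.

*Part (c) in general.* For $F(p)=p^k$ with $k\ge1$, both profiles are nondecreasing with values in $[0,1]$. By (a), they are $O_P(1)$-Lipschitz in $\log r$. By (b), with probability arbitrarily close to one, they are close to $0$ and $1$ at the two ends of a sufficiently large fixed interval of $\log r$. Convergence on finite grids therefore implies uniform convergence. The Weierstrass theorem extends this to continuous $F$. ∎

**Lemma C.5 (The flow acts as a dilation).** *Put $\ell(t)=a_-(t-t_\star)$. For both values of $\alpha$,*

$$
\sup_{t\ge0}\big\langle|p_t(x,y)-p(x,e^{\ell(t)})|\big\rangle_\alpha\to0.
$$

*Proof.* Work on the event that $C\preceq K_1S$ and $\nu_1\ge\nu_-/2$. By (2), a sample $w_t\sim q_t$ can be written as

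$$
w_t-w_\star=E_t(w_0-w_\star)+f_t,\qquad f_t=(I-E_t)(\mu_\infty-w_\star)+\big((I-E_t^2)\Sigma_\infty\big)^{1/2}g,
$$

with an independent standard Gaussian $g$. Since $\mu_\infty-w_\star=(S+\gamma I)^{-1}(X^\top\zeta_{1:n}/n-\gamma w_\star)$,

$$
\|\mu_\infty-w_\star\|_S\le\frac{|\zeta_{1:n}|}{\sqrt n}+\frac{\sqrt\gamma}2|w_\star|.
$$

Moreover, $\gamma\,\mathbb E|w_\star|^2\le\sigma^2$ and $\operatorname{Tr}(S\Sigma_\infty)\le\sigma^2$. As $E_t$ commutes with $S$,

$$
\sup_t\mathbb E_0\|f_t\|_S^2=O_P(\sigma^2+\sigma_\zeta^2)=o_P(\epsilon). \tag{15}
$$

Let $\kappa(\nu)=(\nu+\gamma)/(\nu_-+\gamma)$, so that $E_t=e^{-\ell\kappa(S)}E_{t_\star}$. On the spectrum of $S$,

$$
\tfrac12\le\kappa(\nu)\le1+\nu/\nu_-,\qquad|\kappa(\nu)-1|\le|\nu-\nu_-|/\nu_-.
$$

Fix $T\ge1$ and consider two ranges.

*Times with $\ell\ge-T$.* The mean value theorem gives

$$
\sup_{\ell\ge-T}|e^{-\ell\kappa(\nu)}-e^{-\ell}|\le Te^{T(1+\nu/\nu_-)}\,|\nu-\nu_-|/\nu_-.
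$$

Apply Lemma C.3 with $\Lambda(\nu)$ equal to $\nu$ times the square of the right side. Together with (15), $C\preceq K_1S$ and $\sigma_\zeta^2=o(\epsilon)$, this yields

$$
\frac{x^\top w_t-y}{\sqrt\epsilon}=e^{-\ell}x^\top\xi+R_t,\qquad\sup_{\ell\ge-T}\langle\mathbb E_0R_t^2\rangle_\alpha=o_P(1).
$$

For every $\eta>0$,

$$
|p_t(x,y)-p(x,e^\ell)|\le p(x,e^{\ell+\eta})-p(x,e^{\ell-\eta})+\mathbb P_0(|R_t|>1-e^{-\eta}).
$$

By Lemma C.4(a), the average of the right side is at most $\eta\,O_P(1)+o_P(1)$, uniformly in this range. Letting $\eta\downarrow0$ proves the claim here.

*Times with $\ell<-T$.* Here $E_t^2\succeq e^TE_{t_\star}^2$, so (2) and (13) give $x^\top\Sigma_tx\ge\epsilon e^TV(x)/K$. Bounding the Gaussian densities shows that both $p_t(x,y)$ and $p(x,e^\ell)$ are at most

$$
\min\big\{1,\ e^{-T/2}\sqrt{K/V(x)}\big\}.
$$

By Lemma C.4(b), the average of this bound vanishes in probability as $n\to\infty$ and then $T\to\infty$. ∎

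### C.4 Uncertainty peaks and their delay

*Proof of Lemma 3.1.* Put $P(r,m)=\Phi(r-m)-\Phi(-r-m)$. Locally uniformly in $r>0$, we have $|h_2'(P(r,m))|=O(1+m^2)$, so we may differentiate under the expectation. Since $P$ is even in $m$,

$$
\Psi_\rho'(r)=2\,\mathbb E\big[h_2'(P(r,\rho g_0))\,\phi(r-\rho g_0)\big].
$$

Let $\beta=\rho^2/(1+\rho^2)<1$. Weighting the law $\mathcal N(0,\rho^2)$ by $\phi(r-m)$ and normalizing gives $\mathcal N(\beta r,\beta)$. Hence

$$
\Psi_\rho'(r)=\frac{2}{\sqrt{1+\rho^2}}\,\phi\Big(\frac r{\sqrt{1+\rho^2}}\Big)\,\mathbb E\,h_2'\Big(\Phi\big((1-\beta)r-\sqrt\beta g_0\big)-\Phi\big(-(1+\beta)r-\sqrt\beta g_0\big)\Big).
$$

For each $g_0$, the argument of $h_2'$ is strictly increasing in $r$, while $h_2'$ is strictly decreasing. Thus $\Psi_\rho'$ has at most one zero. Since $\Psi_\rho$ is positive and tends to zero at $0$ and $\infty$, it has exactly one critical point, its maximizer. For $\rho>0$, the variable $P(r,\rho g_0)$ is not almost surely $1/2$, so $\Psi_\rho(r)<\log2$. ∎

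*Proof of Theorem 3.1.* Lemmas C.4(c) and C.5, with uniform continuity of $F$, give uniformly over $t\ge0$

$$
\mathcal O^F_{\rm gen}(t)=U^F_{\rm gen}(e^{\ell(t)})+o_P(1),\qquad\mathcal O^F_{\rm emp}(t)=U^F_{\rm gen}(e^{\ell(t)}/\chi)+o_P(1). \tag{16}
$$

*Part (i).* This follows from (16), since $e^{\ell(t+\Delta)}=e^{\ell(t)}/\chi$.

*Part (ii).* Let $U=U^F_{\rm gen}$ with $F(p)=p$. We have $\ell(0)\le-\nu_-s_\star\to-\infty$. By (16) and Lemma C.4(b), both accuracies start near $0$ and end near $1$. They are continuous, so they take the value $p_0$ w.h.p.

For any such times, (16) shows that both $U(e^{\ell(t_{\rm gen})})$ and $U(e^{\ell(t_{\rm emp})}/\chi)$ equal $p_0+o_P(1)$. Lemma C.4(b) then gives $\ell(t_\alpha)=O_P(1)$. By the equality in (14) and Lemma C.4(b), the infimum of $rU'(r)$ on any compact subset of $(0,\infty)$ is bounded away from zero in probability. Therefore

$$
a_-(t_{\rm gen}-t_{\rm emp})=\ell(t_{\rm gen})-\ell(t_{\rm emp})=\log(1/\chi)+o_P(1).
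$$

*Part (iii).* By Lemma C.3, $s_\star$ is now at most a constant times $\log n$, w.h.p. For small enough $\delta$, (12) and Lemma C.1 give $\|\Pi\|_{\rm op}\le(b_\delta d)^{-1}e^{4\delta s_\star}\to0$.

For a fresh input write $V(x)=z^\top Bz$ and $m(x)=z^\top u$, where

$$
B=\epsilon^{-1}C^{1/2}E_{t_\star}\Sigma_0E_{t_\star}C^{1/2},\qquad u=\epsilon^{-1/2}C^{1/2}E_{t_\star}(\mu_0-w_\star).
$$

Let $\bar V=\operatorname{Tr}B$. W.h.p., $\lambda_{\min}(C)\le\bar V\le KK_1\operatorname{Tr}(S\Pi)$, so $\bar V$ stays in a compact subset of $(0,\infty)$. Also,

$$
\|B\|_{\rm op}\le KK_1\|S\Pi\|_{\rm op}\le KK_1\big(\nu_-\|\Pi\|_{\rm op}+\operatorname{Tr}(|S-\nu_-I|\,\Pi)\big)\to0.
$$

Lemma B.1(c) gives $V(x)-\bar V\to0$.

Given $X$, the vector $u$ is centered Gaussian with covariance at most $KB$. Hence $|u|=O_P(1)$ and

$$
\mathbb E\big[\|u\|_4^4\mid X\big]\le3K^2\|B\|_{\rm op}\bar V\to0.
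$$

By Lemma B.1(a), the law of $m(x)$ over the fresh input is asymptotically $\mathcal N(0,|u|^2)$.

Put $\rho_n=|u|/\sqrt{\bar V}=O_P(1)$. For fixed $r$ and $F(p)=p^k$, we have shown that

$$
U^F_{\rm gen}(r)=\mathbb E_{g_0}F\big(P(r/\sqrt{\bar V},\rho_ng_0)\big)+o_P(1).
$$

The grid and polynomial approximation arguments of Lemma C.4(c) make this uniform in $r$ and extend it to $F=h_2$. With (16), uniformly over $t\ge0$,

$$
\mathrm{EU}_{\rm gen}(t)=\Psi_{\rho_n}\Big(\frac{e^{\ell(t)}}{\sqrt{\bar V}}\Big)+o_P(1),\qquad\mathrm{EU}_{\rm emp}(t)=\Psi_{\rho_n}\Big(\frac{e^{\ell(t)}}{\chi\sqrt{\bar V}}\Big)+o_P(1). \tag{17}
$$

The function $\Psi_\rho(r)$ is jointly continuous and tends to zero as $r\to0$ or $r\to\infty$, uniformly for bounded $\rho$. Lemma 3.1 and compactness imply that $r_\rho$ is continuous in $\rho$ and that, for all $R,\eta>0$,

$$
\inf\big\{\Psi_\rho(r_\rho)-\Psi_\rho(r):0\le\rho\le R,\ |\log(r/r_\rho)|\ge\eta\big\}>0.
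$$

Recall that $\ell(0)\to-\infty$. By (17), the two continuous EU curves therefore attain their maxima w.h.p., and all maximizers satisfy

$$
\ell(t_{\rm peak,gen})=\log\big(r_{\rho_n}\sqrt{\bar V}\big)+o_P(1),\qquad\ell(t_{\rm peak,emp})=\log\big(\chi\,r_{\rho_n}\sqrt{\bar V}\big)+o_P(1).
$$

Subtracting gives $a_-(t_{\rm peak,gen}-t_{\rm peak,emp})\to\log(1/\chi)$.

Finally, if $\Gamma=\rho^2\Sigma_0$, then given $X$ the variable $|u|^2$ has mean $\rho^2\bar V$ and variance $2\rho^4\operatorname{Tr}B^2\to0$. Thus $\rho_n\to\rho$, and (17) gives the peak heights. ∎
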